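\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,parskip}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\CBwLC}{\texttt{CBwLC}}
\newcommand{\PS}{\texttt{PriceSearch}}
\newcommand{\Probe}{\texttt{Probe}}
\newcommand{\OPT}{\texttt{Opt}}
\newcommand{\Rew}{\texttt{Rew}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\tO}{\widetilde O}

\title{Contextual Bandits with Packing and Covering Constraints:\\
An Optimal Black-Box Reduction for Every Margin}
\author{Claude}
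\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slivkins, Zhou, Sankararaman and Foster reduce contextual bandits with linear constraints (\CBwLC) to unconstrained learning. If the unconstrained learners have regret $R(T)$, their reduction has regret and constraint violation $O(R(T)\,T/(B\zeta))$ for budget $B$ and a known Slater margin $\zeta$, and $O(\sqrt{TR(T)})$ without a margin. We find the best possible guarantee for such a reduction. Let $M=\min\{2T/(B\zeta),\,T/R(T)\}$ and $L\approx\log M/\log\log M$. For every polynomial rate $R$, our algorithm has regret $O(R(T))$ and violation $O(L\cdot R(T/L))$. It does not know $\zeta$, and $\zeta=0$ is allowed. A lower bound matches this up to a constant factor, even when $\zeta$ is known. We also give a regression-based primal algorithm whose regret is logarithmic in the number $d$ of constraints, where the earlier bound grows as $\sqrt d$. Together, these results give $\tO(\sqrt{KTU})$ regret and violation on every feasible instance with $K$ arms, using only online regression oracles with squared error $U$.
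\end{abstract}

\section{Introduction}

\xhdr{Our scope.}
In \emph{contextual bandits with linear constraints} (\CBwLC), an algorithm repeatedly sees a context, picks one of $K$ arms, and receives a reward together with a signed consumption of each of $d$ resources. After $T$ rounds, the consumption of each resource should be at most its budget $B$ (packing) or at least $B$ (covering). Contexts and outcomes are i.i.d. The objective is \emph{outcome-regret}, the larger of the regret and the worst constraint violation.

The main theorem of \citet{SZSF} is a reduction. It takes two unconstrained learners, a primal one that picks arms and a dual one that weighs resources. If their combined regret is $R(T)$, it achieves outcome-regret
\begin{equation}\label{eq:old}
O\Big(\frac{T}{B\zeta}\,R(T)\Big)\ \text{ given a known Slater margin $\zeta>0$},
\qquad O\big(\sqrt{T\,R(T)}\big)\ \text{ in general.}
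\end{equation}
For $R(T)\sim\sqrt T$, the second bound is $T^{3/4}$. We ask how much can be deduced from this hypothesis on the learners.

\xhdr{Our contributions.}
The answer is governed by
\begin{equation}\label{eq:ML}
M:=\min\Big\{\frac{2T}{B\zeta},\ \frac{T}{R(T)}\Big\},
\qquad L:=\min\{\ell\in\{1,2,\dots\}:\ \ell!\ge M\},
\end{equation}
where $1/0=\infty$. For large $M$ we have $L=\Theta(\log M/\log\log M)$. In this notation, the bounds in \eqref{eq:old} exceed $R(T)$ by factors of order at least $M$ and $\sqrt M$.

First, we give a reduction, \PS, with regret $O(R(T))$ and violation $O(\sum_{k\le L}R(T/k))$ (Theorem~\ref{thm:main}). It needs no margin and no knowledge of one. For $R(t)=\sqrt{\Psi t}$, the violation is $O(\sqrt{\Psi TL})$. Thus the factor $T/(B\zeta)$ shrinks to less than the square root of its logarithm, and the $T^{3/4}$ regime disappears.

Second, we prove that this is optimal (Theorem~\ref{thm:lb}). We construct instances on which a primal algorithm has regret $R$, yet every algorithm has outcome-regret $\Omega(L\cdot R(T/L))$. For polynomial rates, the two bounds agree up to a constant factor.

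Third, we improve the primal algorithm for regression oracles (Theorem~\ref{thm:reg}). With one oracle per resource, each of squared error $U$, the analysis of \citet{SZSF} adds up the errors and pays $\sqrt{dU}$. We pay $\sqrt{(U+\log(d/\delta))\log(d+1)}$, where $\delta$ is the failure probability.

The reduction searches for the right \emph{price} of constraint violation, measured in reward. A short run at price $p$ that violates a constraint by a lot must earn more than the benchmark, by about $p$ per unit of violation. Since the environment is i.i.d., we can earn this surplus again by replaying the run. We may therefore test a much higher price on credit, and repay the loss afterwards if that price turns out to be too high. The prices we test are $1!,2!,3!,\dots$, which explains the definition of $L$.

\xhdr{Special cases.}
For constant $\zeta$ and $B=\Omega(T)$ we have $L=O(1)$. We then recover the $O(R(T))$ bound in \eqref{eq:old}, with no logarithmic loss and without knowing $\zeta$. The reduction does not need the set of arms to be finite, so it also removes the margin from the $\tO(\sqrt T)$ result for bandit convex optimization in \citet[Appendix A]{SZSF}.

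\subsection{Additional background and related work}

\xhdr{Black-box reductions.}
The repeated Lagrangian game was brought to bandits with knapsacks by \citet{ISSS}. For general constraints, \citet{Unifying} also obtain $T^{3/4}$ without a margin. \citet{CCK} and \citet{BCC} handle an unknown margin using learners with small regret on every interval. Their bounds are polynomial in $1/\zeta$.

\xhdr{Rates without a margin.}
Without contexts, optimism gives $\tO(\sqrt{KT})$ \citep{AD}. With squared-error regression oracles, \citet{GuoLiu} obtain $\tO(T^{3/4})$ in general and $\tO(\sqrt T/\zeta^2)$ under an unknown margin. \citet{SS} obtain $\tO(\sqrt T)$ under stronger feasibility conditions, such as a benchmark that is feasible almost surely; their bound for \CBwLC{} is of order $T^{3/4}$. \citet{GZL} and \citet{BY} reach $\tO(\sqrt T)$ without a margin. However, they assume confidence bounds that hold at every context and arm and have small cumulative width, which is more than a squared-error guarantee provides. For online convex optimization with full feedback, adversarial losses and stochastic constraints, \citet{YLL} obtain regret $O(\sqrt T)$ and violation $O(\sqrt T\log T)$ without a margin.

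\xhdr{Techniques.}
That large violation forces negative regret underlies the exponential potentials of \citet{SV} and \citet{YLL}. \citet{CGLS} restart a dual method with a doubled parameter whenever the violation gets large. Mixing the solutions at two nearby multipliers is classical \citep{BR,JV}. What we add is the use of replay to pay for faster-than-geometric price increases, and the matching lower bound. Our primal algorithm combines inverse gap weighting \citep{AL,FR} with the counterfactual action counts of \citet{XZ}. They use the counts to form confidence bounds for least squares. We use them to average the past predictions of an online oracle.

\subsection{Organization}
Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:alg} and~\ref{sec:analysis} present and analyze the reduction. Section~\ref{sec:reg} treats regression oracles, and Section~\ref{sec:lb} proves the lower bound.

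\section{Model and preliminaries}\label{sec:model}

\xhdr{The problem.}
We use the stochastic model of \citet{SZSF}. In each round $t\in[T]$, nature draws a context $x_t$ and, for every arm $a\in[K]$, a reward $r_t(a)\in[0,1]$ and consumptions $c_{t,i}(a)\in[-1,1]$, $i\in[d]$. These tuples are i.i.d.\ across rounds, with an unknown distribution. The algorithm sees $x_t$, picks $a_t$, and observes the reward and consumptions of $a_t$ only. Budgets are rescaled to a common value $B\in(0,T]$. Resource $i$ has sign $\sigma_i=1$ (packing) or $\sigma_i=-1$ (covering). Define
\[
g_{t,i}(a):=\sigma_i\big(c_{t,i}(a)-B/T\big)\in[-2,2],
\qquad V_i(\tau):=\sum_{t\le\tau}g_{t,i}(a_t).
\]
Then $V_i(T)$ is the violation of constraint $i$. We give index $0$ to the time resource, for which $g_{t,0}\equiv0$. The total reward is $\Rew=\sum_t r_t(a_t)$.

\xhdr{Additional notation.}
A \emph{policy} $D$ maps each context $x$ to a distribution $D(\cdot|x)$ over arms. Its expected reward and expected value of $g_{t,i}$ are $r(D)$ and $g_i(D)$; both are linear in $D$. We write $D_t$ for the policy that the algorithm uses in round $t$. It is determined before $x_t$ is drawn, and conditional means are always taken at that moment.

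\xhdr{Linear relaxation.}
Let $v^*:=\max\{r(D):g_i(D)\le0\ \forall i\in[d]\}$. We assume that this program is feasible and that some policy $D^*$ attains the maximum. The benchmark is $\OPT=Tv^*$, the regret is $\OPT-\Rew$, and the outcome-regret is $\max\{\OPT-\Rew,\max_iV_i(T)\}$. For $\zeta\in[0,1)$, put $\rho:=\zeta B/T$. A policy is \emph{$\zeta$-feasible} if $g_i(D)\le-\rho$ for all $i\in[d]$. Slater's condition is the case $\zeta>0$.

\section{Price search for \CBwLC}\label{sec:alg}

The building block is the repeated game of \citet{SZSF}. Fix a price $p\ge1$. In each round, the dual algorithm outputs a distribution $\lambda_t$ over $\{0,\dots,d\}$. The primal algorithm then sees $(x_t,\lambda_t)$ and picks $a_t$, and both observe the outcome. The primal algorithm maximizes, and the dual algorithm minimizes, the payoff
\begin{equation}\label{eq:lag}
\Lag_t(a,\lambda):=r_t(a)/p-\textstyle\sum_{i=0}^d\lambda_i\,g_{t,i}(a)\ \in[-2,3].
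\end{equation}
This is their payoff with parameter $\eta=pB/T$, divided by $p$. We write $\Lag_t(a,i)$ when $\lambda$ is concentrated on $i$, and $\Lag_t(D,\lambda)$ for the average over $a\sim D(\cdot|x_t)$.

\xhdr{Primal/dual regret.}
Fix $\delta\in(0,1)$ and a known function $R$ on $[1,\infty)$ such that $R(n)$ is nondecreasing, $R(n)/n$ is nonincreasing, and
\begin{equation}\label{eq:conc}
R(n)\ge8\sqrt{n\ln(2(d+2)/\delta)}\qquad(\text{in particular, }R(n)\ge10).
\end{equation}

\begin{assumption}\label{ass}
For every $p\ge1$ and $n\le T$, if the game is played from scratch for $n$ rounds, then with probability at least $1-\delta$, for all $\tau\le n$,
\[
\underbrace{\sum_{t\le\tau}\big[\Lag_t(D^*,\lambda_t)-\Lag_t(a_t,\lambda_t)\big]}_{\text{primal regret}}
+\underbrace{\max_{0\le i\le d}\sum_{t\le\tau}\big[\Lag_t(a_t,\lambda_t)-\Lag_t(a_t,i)\big]}_{\text{dual regret}}
\le\frac{R(n)}2 .
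\]
\end{assumption}

Up to constants, $R$ is the combined regret bound of \citet{SZSF}, which also includes a concentration term. We need primal regret only against $D^*$. We use all prices $p\ge1$, whereas they use $p\ge T/B$; the range in \eqref{eq:lag} is the same for all of them.

\xhdr{The algorithm.}
The subroutine $\Probe(p,n,\theta)$ plays the game at price $p$ with fresh copies of both learners. It stops as soon as the sum of $g_{t,i}(a_t)$ over its own rounds reaches $\theta$ for some $i$; we then say that it \emph{overflows}. If this does not happen within $n$ rounds, it stops and \emph{passes}. We identify a probe with its set of rounds, and write $R_k:=R(T/k)$.

\begin{framed}
\noindent\textbf{Algorithm 1:} \PS
\begin{enumerate}
\item \emph{Coarse search.} For $k=1,2,\dots$, let $T_k$ be the number of remaining rounds. If $T_k<4k$, play arbitrarily until the end. Otherwise, set $n_k=\lfloor T_k/(4k)\rfloor$ and run $\Probe(k!,n_k,8R_k)$. Leave the loop at the first probe that passes. Call this probe $I^-$, and keep its index $k$.
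\item \emph{Fine search.} If $k=1$, set $I^+=\emptyset$ and go to step 3. Otherwise, let $I^+$ be coarse probe $k-1$ and let $p=(k-1)!$. While $2p<k!$, run $\Probe(2p,n_k,8R_k)$:
\begin{itemize}
\item if it overflows, make it the new $I^+$ and double $p$;
\item if it passes, make it the new $I^-$ and leave the loop.
\end{itemize}
\item \emph{Replay.} In every remaining round, play the average $\bar D$ of the policies $D_s$, $s\in I^+\cup I^-$.
\end{enumerate}
\end{framed}

\begin{remark}
To play $\bar D$, draw $s$ uniformly from $I^+\cup I^-$ and run a copy of the primal algorithm, in its round-$s$ state, on the current context. This requires storing the states, but no access to their internals.
\end{remark}

\xhdr{Our guarantees.}
The margin enters only the analysis.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that some policy is $\zeta$-feasible, for an unknown $\zeta\ge0$. Let $L$ be as in \eqref{eq:ML}. With probability at least $1-4L\delta$, \PS{} satisfies
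\[
\OPT-\Rew\le14\,R(T)
\qquad\text{and}\qquad
\max_{\tau\le T}\,\max_{i\in[d]}V_i(\tau)\le O\Big(\sum_{k=1}^LR(T/k)\Big),
\]
where $O(\cdot)$ hides an absolute constant.
\end{theorem}

Call $R$ a \emph{polynomial rate} if $R(t)/t^\beta$ is nonincreasing for some constant $\beta<1$. In this case $R(T/k)\le(L/k)^\beta R(T/L)$ for $k\le L$, so
\begin{equation}\label{eq:poly}
\sum_{k\le L}R(T/k)\le\frac{L\cdot R(T/L)}{1-\beta}.
\end{equation}
For $R(t)=\sqrt{\Psi t}$, the right-hand side is $2\sqrt{\Psi TL}$.

\section{Analysis of \PS}\label{sec:analysis}

\subsection{Tools: what one probe certifies}

For a probe $I$, define its realized surplus, expected surplus and violation:
\[
S(I):=\sum_{t\in I}\big(r_t(a_t)-v^*\big),\qquad
\bar S(I):=\sum_{t\in I}\big(r(D_t)-v^*\big),\qquad
V(I):=\max_{0\le i\le d}\sum_{t\in I}g_{t,i}(a_t).
\]
The time resource ensures that $V(I)\ge0$.

A probe with limit $n$ is \emph{clean} if two conditions hold on each of its prefixes. The first is the inequality in Assumption~\ref{ass}. The second is that the sums of $\Lag_t(D^*,\lambda_t)$, of $r_t(a_t)$, and of each $g_{t,i}(a_t)$ are within $R(n)/2$ of the sums of their conditional means. These are $d+2$ sequences, each with values in an interval of length at most $5$. By the maximal Azuma--Hoeffding inequality and \eqref{eq:conc}, the second condition fails with probability at most $\delta$. So each probe is clean with probability at least $1-2\delta$, conditionally on the history before it starts.

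\begin{lemma}\label{lem:probe}
Let $I$ be a clean run of $\Probe(p,n_k,8R_k)$. Then:
\begin{itemize}
\item[(a)] For each $i$, the sum of $g_{t,i}(a_t)$ over any prefix of $I$ is at most $9R_k$, and $\sum_{t\in I}g_i(D_t)\le9R_k$.
\item[(b)] If $I$ passes, then $S(I)\ge-pR_k$ and $\bar S(I)\ge-(p+\frac12)R_k$.
\item[(c)] If $I$ overflows, then $S(I)\ge7pR_k$, $\bar S(I)\ge\frac{13}2pR_k$, and $p<M$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $R(n_k)\le R_k$. By the stopping rule, every prefix sum is at most $8R_k+2\le8.5R_k$. Concentration adds at most $R_k/2$, which proves (a).

The primal and dual regrets on $I$ add up to
\[
\sum_{t\in I}\Lag_t(D^*,\lambda_t)-\frac1p\sum_{t\in I}r_t(a_t)+V(I)\ \le\ \frac{R_k}2 .
\]
Since $D^*$ is feasible, the conditional mean of $\Lag_t(D^*,\lambda_t)$ is at least $v^*/p$. Hence the first sum is at least $|I|v^*/p-R_k/2$, and
\[
S(I)\ge p\,\big(V(I)-R_k\big).
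\]
We have $V(I)\ge0$ always, and $V(I)\ge8R_k$ after an overflow. Together with $|\bar S(I)-S(I)|\le R_k/2$, this gives all four surplus bounds.

It remains to show that an overflow implies $p<M$. First, $7pR_k\le S(I)\le n_k\le T/(4k)$. Also $R_k\ge R(T)/k$, because $R(t)/t$ is nonincreasing. Thus $p<T/R(T)$.

Second, suppose that $\rho>0$, and let $\hat D$ be $\zeta$-feasible. Let $D$ be the average of the policies $D_t$, $t\in I$, and let $s=9R_k/|I|$. By (a), $g_i(D)\le s$ for all $i$, so the mixture $(\rho D+s\hat D)/(\rho+s)$ is feasible. Therefore $\rho\,r(D)\le(\rho+s)v^*$, and $r(D)-v^*\le s/\rho$. Multiplying by $|I|$ gives $\frac{13}2pR_k\le\bar S(I)\le9R_k/\rho$. Hence $p<2/\rho=2T/(B\zeta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We condition on two events. The first is that each of the first $2L-1$ probes, if it is started, is clean. The second is that on every prefix of the replay stage, the sums of $r_t(a_t)$ and of each $g_{t,i}(a_t)$ are within $R(T)/2$ of their means. Both hold with probability at least $1-2\delta(2L-1)-\delta\ge1-4L\delta$. Write $\Phi:=\sum_{j\le L}R_j$.

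\xhdr{Step 1 (the search is short).}
By Lemma~\ref{lem:probe}(c), coarse probe $L$ cannot overflow, so the coarse search ends at an index $k\le L$. The fine search runs at most $\log_2k\le k-1$ probes. Hence there are at most $2L-1$ probes, and all of them are clean.

Suppose that the algorithm exits because $T_k<4k$. Each of the $k-1$ earlier probes overflowed, and so earned surplus at least $70$. The regret is at most $4k-70(k-1)\le4$, and the violation at any time is at most $9\Phi+8k\le10\Phi$. From now on, assume that the replay stage is reached.

Let $m$ be the length of the replay stage, and let $\mu:=m/(|I^+|+|I^-|)$. We claim that
\begin{equation}\label{eq:mu}
3k/4\le\mu\le8k .
\end{equation}
Coarse probe $k$ and the fine probes take at most $kn_k\le T_k/4$ rounds, so $3T_k/4\le m\le T_k$. Since $I^-$ passed, $|I^-|=n_k\ge T_k/(8k)$. This gives the upper bound. For $k\ge2$,
\[
T_k\ge T_{k-1}-n_{k-1}\ge(4k-5)\,n_{k-1}\ge\tfrac32k\,n_{k-1}.
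\]
Thus $|I^+|\le\max\{n_{k-1},n_k\}\le2T_k/(3k)$. For every $k\ge1$ we get $|I^+|+|I^-|\le T_k/k$, which gives the lower bound.

\xhdr{Step 2 (regret).}
The total surplus over all rounds is $\Rew-\OPT$. By linearity, the expected surplus of the replay stage is $\mu(\bar S(I^+)+\bar S(I^-))$.

If $k=1$, then Lemma~\ref{lem:probe}(b) and \eqref{eq:mu} show that the total surplus is at least $-R_1-8\cdot\frac32R_1-\frac12R_1\ge-14R(T)$.

Let $k\ge2$, and let $p\ge(k-1)!$ be the price of the final $I^+$. The price of $I^-$ is at most $2p$. Since $R_{k-1}\ge R_k$, Lemma~\ref{lem:probe} gives
\[
\bar S(I^+)+\bar S(I^-)\ge\tfrac{13}2pR_k-\big(2p+\tfrac12\big)R_k\ge4pR_k .
\]
By \eqref{eq:mu}, the replay stage earns surplus at least $3kpR_k-R(T)/2$.

Probes that overflow have positive surplus. At most two probes pass, one coarse and one fine. Each has price at most $k!\le kp$, so together they lose at most $2kpR_k$. The replay stage covers this loss, and the regret is at most $R(T)/2$.

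\xhdr{Step 3 (constraint violations).}
Fix $i$ and $\tau$. By Lemma~\ref{lem:probe}(a), the coarse probes contribute at most $9\Phi$ to $V_i(\tau)$, and the fine probes at most $9(k-1)R_k\le9\Phi$. Put $R_0:=R_1$. The same lemma gives $\sum_{t\in I^+\cup I^-}g_i(D_t)\le18R_{k-1}$. Hence any prefix of the replay stage contributes at most
\[
18\mu R_{k-1}+R(T)/2\le144\,kR_{k-1}+\Phi/2\le289\,\Phi,
\]
where we used $kR_{k-1}\le2\Phi$. In total, $V_i(\tau)\le307\,\Phi$. \qed

\section{\CBwLC{} via regression oracles}\label{sec:reg}

We now construct a primal algorithm under the oracle assumption of \citet{SZSF}. Let $f^*_0(x,a)$ be the mean reward, and let $f^*_i(x,a)$ be the mean consumption of resource $i\in[d]$. (The time resource needs no estimate, so index $0$ is free for the reward.) There is one online regression oracle for each $i\in\{0,\dots,d\}$. Before round $t$ it outputs a function $\hat f_{t,i}$ with values in $[-1,1]$. After the round it receives $x_t$, $a_t$ and the $i$-th coordinate of the outcome. We assume known bounds $U_\delta$ such that, for any adaptive choice of arms over $n\le T$ rounds and every $\delta\in(0,1)$,
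\begin{equation}\label{eq:oracle}
\Pr\Big[\sum_{t\le n}\big(\hat f_{t,i}(x_t,a_t)-f^*_i(x_t,a_t)\big)^2\le U_\delta\Big]\ge1-\delta
\qquad\text{for each }i .
\end{equation}
For a finite class $\mathcal F$ containing $f_i^*$, one can take $U_\delta=O(\log(|\mathcal F|/\delta))$; see \citet{FR}.

\subsection{Regression-based primal algorithm}

Up to a term that does not depend on the arm, the payoff \eqref{eq:lag} is the inner product of the outcome vector with $w_t$, where $w_{t,0}=1/p$ and $w_{t,i}=-\sigma_i\lambda_{t,i}$. Note that $|w_{t,i}|\le1$ and $\|w_t\|_1\le2$.

Using the latest predictions can cost a factor of $d$ in squared error, because the oracles may err at different times and $w_t$ may follow whichever one is wrong. We use averages of past predictions instead. These are accurate for all resources at once. Set
\[
\delta':=\frac{\delta}{3(d+1)},\qquad \bar U:=2U_{\delta'}+8\ln\frac1{\delta'},\qquad
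\gamma:=\sqrt{K/\bar U},\qquad\gamma_t:=\gamma\sqrt t .
\]

\begin{framed}
\noindent\textbf{Algorithm 2:} primal algorithm with averaged predictions.

In round $t$, define the policy $D_t$ at every context $x$ as follows.
\begin{enumerate}
\item Let $N_t(x,a):=\sum_{s<t}D_s(a|x)$. Let $\bar f_1:=0$ and, for $t\ge2$,
\[
\bar f_{t,i}(x,a):=\frac1{N_t(x,a)}\sum_{s<t}D_s(a|x)\,\hat f_{s,i}(x,a).
\]
\item Let $b$ be the first arm that maximizes $\langle w_t,\bar f_t(x,\cdot)\rangle$, and let
$\gap_t(x,a):=\langle w_t,\bar f_t(x,b)-\bar f_t(x,a)\rangle$.
\item Let $D_t(a|x):=1/(K+\gamma_t\,\gap_t(x,a))$ for $a\ne b$. Give the remaining probability to $b$.
\end{enumerate}
Draw $a_t\sim D_t(\cdot|x_t)$ and pass the outcome to the oracles.
\end{framed}

\subsection{Provable guarantees}

\begin{theorem}\label{thm:reg}
Suppose that the oracles satisfy \eqref{eq:oracle}. Use Algorithm 2 as the primal algorithm and Hedge \citep{FS} as the dual algorithm. Then Assumption~\ref{ass} and \eqref{eq:conc} hold with
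\[
R(n)=C\sqrt{K\,n\,\bar U\ln(d+1)}
\]
for an absolute constant $C$.
\end{theorem}

Combining this with Theorem~\ref{thm:main} and \eqref{eq:poly} gives the following.

\begin{corollary}\label{cor:reg}
On every feasible instance, with probability at least $1-4L\delta$, \PS{} with these learners has regret $O\big(\sqrt{KT\bar U\ln(d+1)}\big)$. Its violation is at all times $O\big(\sqrt{L\cdot KT\bar U\ln(d+1)}\big)$, where $L=O(\log T/\log\log T)$ for every budget and margin.
\end{corollary}

\subsection{Discussion}
The corresponding bounds of \citet{SZSF} scale as $\frac T{B\zeta}\sqrt{dTU}$ with a known margin, and as $(dU)^{1/4}T^{3/4}$ without one. Corollary~\ref{cor:reg} removes all polynomial dependence on $T/B$, $1/\zeta$ and $d$. The context distribution need not be known.

Averaging has a computational cost. Algorithm 2 still makes $d+1$ oracle updates per round. But computing $D_t(\cdot|x_t)$ requires running its recursion at the context $x_t$ for $s=1,\dots,t$, which takes $O(tKd)$ evaluations of stored regression functions. Theorem~\ref{thm:main} applies equally to faster primal algorithms, such as the one of \citet{SZSF}, with their own $R$.

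\subsection{Proof of Theorem~\ref{thm:reg}}

We write $\E_x$ for integration over a fresh context with the history held fixed, and we omit the arguments $(x,a)$. Let $e_{t,i}:=\bar f_{t,i}-f_i^*$ and $q(x,a):=D^*(a|x)$.

\xhdr{Step 1 (all estimates are accurate).}
Let $u_i:=\sum_{s\le n}D_s\,(\hat f_{s,i}-f_i^*)^2$. Then $\E_x\sum_au_i$ is the sum of the conditional means of the squared errors $Z_s\in[0,4]$ in \eqref{eq:oracle}. Any $Y\in[0,1]$ satisfies $\E e^{-Y}\le e^{-\E Y/2}$. Applying this conditionally to $Z_s/4$ gives an exponential supermartingale. By Markov's inequality, $\E_x\sum_au_i\le2\sum_sZ_s+8\ln(1/\delta')$ with probability at least $1-\delta'$. So, with probability at least $1-2\delta/3$,
\begin{equation}\label{eq:acc}
\E_x\sum_au_i\le\bar U
\qquad\text{and}\qquad
N_t\,e_{t,i}^2\le u_i\ \text{ pointwise}
\end{equation}
for all $i$ and $t\le n$. The second statement is Jensen's inequality. We condition on \eqref{eq:acc}.

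The conditional mean of the round-$t$ primal regret is $\E_x\sum_a(q-D_t)\langle w_t,f^*\rangle=X_t+Y_t+W_t$, where
\[
X_t=\E_x\sum_a(D_t-q)\,\gap_t,\qquad
Y_t=-\E_x\sum_aq\,\langle w_t,e_t\rangle,\qquad
W_t=\E_x\sum_aD_t\,\langle w_t,e_t\rangle .
\]
Fix $\tau\le n$.

\xhdr{Step 2 (error on the benchmark).}
Let $A_t:=\E_x\sum_aq/D_t$. By construction, $\sum_aD_t\,\gap_t\le K/\gamma_t$ and $1/D_t\le K+\gamma_t\,\gap_t$. Therefore $X_t\le(2K-A_t)/\gamma_t$.

We have $Y_1\le4$. For $t=j+1\ge2$, the inequality between the arithmetic and harmonic means gives $1/N_t\le j^{-2}\sum_{s\le j}1/D_s$. By Cauchy--Schwarz, \eqref{eq:acc} and $q^2\le q$,
\[
Y_t\le2\sqrt{\bar U\,\E_x\textstyle\sum_aq/N_t}
\le2\sqrt{\bar U\,j^{-2}\textstyle\sum_{s\le j}A_s}
\le\frac{3\gamma\bar U}{\sqrt j}+\frac1{3\gamma j^{3/2}}\sum_{s\le j}A_s .
\]
Since $\sum_{j\ge s}j^{-3/2}\le3/\sqrt s$, it follows that $\sum_{t\le\tau}Y_t\le4+6\gamma\bar U\sqrt\tau+\sum_{s\le\tau}A_s/\gamma_s$. The terms $A_s$ cancel against those in the bound on $X_s$, and we obtain
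\[
\sum_{t\le\tau}(X_t+Y_t)\le\frac{4K\sqrt\tau}\gamma+6\gamma\bar U\sqrt\tau+4=10\sqrt{K\bar U\tau}+4 .
\]

\xhdr{Step 3 (error on the arms played).}
Let $z:=\max\{1,n/(d+1)^2\}$. We split $\sum_{t\le\tau}W_t$ according to the value of $N_t(x,a)$, and use $N_{t+1}=N_t+D_t$.

\emph{Case $N_t<1$.} For each $(x,a)$, the sum of $D_t$ over these rounds is at most $2$. Since $|\langle w_t,e_t\rangle|\le4$, the contribution is at most $\min\{8K,4n\}\le6\sqrt{Kn}$.

\emph{Case $1\le N_t<z$.} This case arises only if $z=n/(d+1)^2$. Here $N_{t+1}\le2N_t$, so $D_t/\sqrt{N_t}\le3(\sqrt{N_{t+1}}-\sqrt{N_t})$. These terms sum to at most $3(\sqrt{z+1}-1)\le3\sqrt z$. Using $|w_{t,i}|\le1$ and $|e_{t,i}|\le\sqrt{u_i/N_t}$, the contribution is at most
\[
3\sqrt z\,\sum_{i=0}^d\E_x\sum_a\sqrt{u_i}\le3(d+1)\sqrt{zK\bar U}=3\sqrt{K\bar Un}.
\]

\emph{Case $N_t\ge z$.} Let $H_t:=\E_x\sum_a\mathbf 1\{N_t\ge z\}\,D_t/N_t$. By Cauchy--Schwarz and $\|w_t\|_1\le2$, round $t$ contributes at most $2\sqrt{\bar UH_t}$. Since $D_t/N_t\le2\ln(N_{t+1}/N_t)$ in this case, $\sum_tH_t\le2K\ln(n/z)\le4K\ln(d+1)$. By Cauchy--Schwarz over $t$, the contribution is at most $4\sqrt{K\bar Un\ln(d+1)}$.

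Finally, with probability at least $1-\delta/3$, the realized primal regret exceeds the sum of its conditional means by at most $O(\sqrt{n\ln(3/\delta)})$ on every prefix. Hedge has dual regret $O(\sqrt{n\ln(d+1)})$ on every prefix. Since $\bar U\ge8\ln(2(d+2)/\delta)$, these two terms and the right-hand side of \eqref{eq:conc} are all $O\big(\sqrt{Kn\bar U\ln(d+1)}\big)$. \qed

\section{A matching lower bound}\label{sec:lb}

The lower bound needs no contexts, no noise, and only one packing resource. We write $r(a)$ and $g(a)$ for the deterministic outcomes of arm $a$.

\begin{theorem}\label{thm:lb}
Let $R:[1,\infty)\to[1,\infty)$ be nondecreasing, with $R(t)/t$ nonincreasing. Let $B\le T/2$ and $\zeta\in[0,1)$, and suppose that $L\ge10$ in \eqref{eq:ML}. There is a finite family of instances, each with a $\zeta$-feasible arm, for which the following hold.
\begin{itemize}
\item[(a)] One deterministic primal algorithm has regret at most $R(\tau)$ against every arm, on every instance and at every time $\tau\le T$. This holds for the payoffs $\alpha_tr(a)-\lambda_tg(a)$ with any weights $\alpha_t,\lambda_t\in[0,1]$ revealed at the start of round $t$.
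\item[(b)] Every algorithm, even one that knows the family, has outcome-regret at least $L\cdot R(T/L)/1008$ with probability at least $1/4$ on some instance of the family.
\end{itemize}
\end{theorem}

\begin{remark}
Let $R$ be as in Section~\ref{sec:alg}, and apply the theorem to $R/4$. This can only increase $L$, and hence $L\cdot R(T/L)$. Hedge has dual regret at most $\sqrt n\le R(n)/4$ on these instances, so Assumption~\ref{ass} holds with $R$. By \eqref{eq:poly}, the outcome-regret in Theorem~\ref{thm:main} is therefore optimal up to a constant factor for every polynomial rate, when $B\le T/2$ and $L\ge10$. For $L<10$ it is already $O(R(T))$. Part (a) also shows that it would not help to assume a primal algorithm that tolerates changing prices.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The instances have many levels of arms, with rapidly increasing reward losses. Searching a level takes a long time, and it is too expensive to do so until the level below has been ruled out. Set
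\[
Q:=\lfloor L/2\rfloor,\qquad m:=\Big\lceil\frac{2T}{Q-1}\Big\rceil,\qquad n:=8m,\qquad
\eps:=\frac{R(n)}{7n},\qquad\Delta_j:=\eps\,Q^j .
\]
Since $T\ge M>(L-1)!$ and $Q-1\ge L/3$, we have $1\le T/L\le n\le72T/L$. Hence
\begin{equation}\label{eq:epsT}
\eps T\ge L\cdot R(T/L)/504 .
\end{equation}
Next, $\eps\le LR(T)/(7T)\le L/(7M)$ and $\rho\le2/M$, so $\eps+\rho\le Q/M$. As $Q\ge5$, we also have $M>(2Q-1)!\ge(Q-1)!\,Q^Q\ge4Q^{Q+1}$. Therefore
\begin{equation}\label{eq:small}
\eps+\rho\le1/(4Q^Q).
\end{equation}

An instance is indexed by $(J,s^*)\in[Q]\times[n]$. Its arms are:
\begin{itemize}
\item a \emph{default} arm, with $r=1$ and $g=\eps$;
\item a \emph{safe} arm, with $r=0$ and $g=-\rho$;
\item arms $(j,s)\in[Q]\times[n]$, where $j$ is the \emph{level}, with $r=1-\Delta_j$. They have $g=\eps$, except for the \emph{special} arms $(j,s^*)$ with $j\ge J$, which have $g=\eps(j-J)/Q$.
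\end{itemize}
By \eqref{eq:small}, all rewards and all consumptions $c=B/T+g$ lie in $[0,1]$. The safe arm is $\zeta$-feasible. The arm $a^*:=(J,s^*)$ is feasible, so $\OPT\ge T(1-\Delta_J)$. Pulling a special arm reveals the instance; we call the first such pull \emph{discovery}.

\xhdr{Part (a).}
After discovery, the primal algorithm pulls the arm with the best current payoff. Before discovery, it acts as follows. Let $h(s)$ be the highest level $j$ at which $(j,s)$ has been pulled, initially $0$. Let $\ell_t$ be the largest $j\in[Q]$ with $\alpha_t\Delta_j\le\eps$, or $0$ if there is none. Call round $t$ \emph{open} if the payoff of the safe arm is less than that of the default arm plus $\eps$. The algorithm makes a \emph{search} if the round is open, $\min_sh(s)<\ell_t$, and fewer than $3n$ searches have been made. A search pulls $(\ell_t,s)$ for an $s$ that minimizes $h(s)$. In all other rounds it pulls the better of the default and safe arms, whose payoff we denote by $b_t$.

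A search earns at least $b_t-2\eps$, and every other round earns at least $b_t$. So the regret against the default and safe arms is at most $2\eps\min\{\tau,3n\}$. Every arm is dominated, in both $r$ and $g$, by one of these two or by $a^*$. It remains to consider $a^*$.

Let $y_t$ be the payoff of $a^*$ minus $b_t$. Then $y_t\le\eps-\alpha_t\Delta_J$, and $y_t\le0$ if the round is not open. Let $\tau'$ be the minimum of $\tau$ and the round of discovery. We claim that
\[
\textstyle\sum_{t\le\tau'}y_t\le\eps\min\{\tau,n\}.
\]
Until discovery, $h(s^*)<J$. Thus each search at a level $\ge J$ raises some $h(s)$ from below $J$ to at least $J$, and there are at most $n$ such searches. There are also at most $n$ searches at level $J-1$.

Suppose that the limit of $3n$ searches is not reached before round $\tau'$. Any round $t\le\tau'$ with $y_t>0$ is open and has $\ell_t\ge J$, so it is a search at a level $\ge J$. The claim follows.

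Otherwise, at least $n$ searches were made at levels $\ell_t\le J-2$. In these rounds $\alpha_t\Delta_{J-1}>\eps$, so $y_t\le\eps-Q\eps$. Then $\sum_{t\le\tau'}y_t\le\eps T-nQ\eps\le0$, and the claim holds again.

Rounds after discovery add no regret. So the regret against $a^*$ is at most $2\eps\min\{\tau,3n\}+\eps\min\{\tau,n\}\le7\eps\min\{\tau,n\}$. This is at most $R(\tau)$ by the two monotonicity properties of $R$.

\xhdr{Part (b).}
Draw $s^*$ uniformly. Independently, let $J=Q$ with probability $1/3$, and let $J$ be uniform on $[Q-1]$ otherwise. By averaging and \eqref{eq:epsT}, it suffices to show that every deterministic algorithm has outcome-regret at least $\eps T/2$ with probability at least $1/4$.

Consider the \emph{null run}, in which the algorithm is given the same outcomes but no arm is special. The true run agrees with the null run on every prefix in which the null run pulls no arm $(j,s^*)$ with $j\ge J$.

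\emph{Case 1: the null run pulls level $Q$ fewer than $m$ times.} With probability at least $\frac13\cdot\frac78\ge\frac14$, we have $J=Q$ and the two runs agree throughout. If the safe arm is pulled $u$ times, the violation is $\eps T-(\eps+\rho)u$. Suppose that this is less than $\eps T/2$. Then \eqref{eq:small} gives $u\ge2\eps TQ^Q=2T\Delta_Q$, so the regret is at least $u-T\Delta_Q\ge\eps T$.

\emph{Case 2: the null run pulls level $Q$ at least $m$ times.} Since $T/m\le(Q-1)/2$, at least half of the levels in $[Q-1]$ are pulled at most $m$ times in the null run. Suppose that $J$ is such a level. Consider the prefix of the null run that ends with its $m$-th pull at levels above $J$. This prefix contains at most $2m=n/4$ pulls at levels $\ge J$, so the true run agrees with it with probability at least $3/4$. In that event the regret is at least
\[
m\Delta_{J+1}-T\Delta_J=(mQ-T)\,\Delta_J\ge T\Delta_J\ge\eps T .
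\]
The overall probability is at least $\frac23\cdot\frac12\cdot\frac34=\frac14$.
\end{proof}

\section{Conclusions and open questions}

For polynomial rates, the optimal outcome-regret of a reduction from \CBwLC{} to primal and dual regret minimization is $\Theta(L\cdot R(T/L))$, and knowing the margin does not help.

Our lower bound concerns what follows from Assumption~\ref{ass} alone. It does not show that the factor $\sqrt L$ in Corollary~\ref{cor:reg} is needed for realizable classes with few arms, and we leave this open. It would also be useful to keep the logarithmic dependence on $d$ with a per-round running time that does not grow with $t$. Finally, replay relies on stationarity, so our results do not cover the switching environments of \citet{SZSF}.

\begin{thebibliography}{99}\small

\bibitem[Abe and Long(1999)]{AL}
N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.

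\bibitem[Agrawal and Devanur(2014)]{AD}
S.~Agrawal and N.~R. Devanur. Bandits with concave rewards and convex knapsacks. \emph{ACM EC}, 2014.

\bibitem[Ben~Yahmed(2026)]{BY}
A.~Ben~Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.

\bibitem[Bernasconi et~al.(2024)]{BCC}
M.~Bernasconi, M.~Castiglioni, and A.~Celli. No-regret is not enough! Bandits with general constraints through adaptive regret minimization. arXiv:2405.06575, 2024.

\bibitem[Beutler and Ross(1985)]{BR}
F.~J. Beutler and K.~W. Ross. Optimal policies for controlled Markov chains with a constraint. \emph{J. Math. Anal. Appl.}, 112, 1985.

\bibitem[Castiglioni et~al.(2022)]{Unifying}
M.~Castiglioni, A.~Celli, A.~Marchesi, G.~Romano, and N.~Gatti. A unifying framework for online optimization with long-term constraints. \emph{NeurIPS}, 2022.

\bibitem[Castiglioni et~al.(2024)]{CCK}
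M.~Castiglioni, A.~Celli, and C.~Kroer. Online learning under budget and ROI constraints via weak adaptivity. \emph{ICML}, 2024.

\bibitem[Chzhen et~al.(2023)]{CGLS}
E.~Chzhen, C.~Giraud, Z.~Li, and G.~Stoltz. Small total-cost constraints in contextual bandits with knapsacks, with application to fairness. \emph{NeurIPS}, 2023.

\bibitem[Foster and Rakhlin(2020)]{FR}
D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.

\bibitem[Freund and Schapire(1997)]{FS}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55, 1997.

\bibitem[Guo and Liu(2024)]{GuoLiu}
H.~Guo and X.~Liu. Stochastic constrained contextual bandits via Lyapunov optimization based estimation to decision framework. \emph{COLT}, 2024.

\bibitem[Guo et~al.(2025)]{GZL}
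H.~Guo, L.~Zu, and X.~Liu. Triple-optimistic learning for stochastic contextual bandits with general constraints. \emph{ICML}, 2025.

\bibitem[Immorlica et~al.(2022)]{ISSS}
N.~Immorlica, K.~A. Sankararaman, R.~Schapire, and A.~Slivkins. Adversarial bandits with knapsacks. \emph{J. ACM}, 69, 2022.

\bibitem[Jain and Vazirani(2001)]{JV}
K.~Jain and V.~V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM}, 48, 2001.

\bibitem[Sarkar and Sinha(2026)]{SS}
D.~Sarkar and A.~Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.

\bibitem[Sinha and Vaze(2024)]{SV}
A.~Sinha and R.~Vaze. Optimal algorithms for online convex optimization with adversarial constraints. \emph{NeurIPS}, 2024.

\bibitem[Slivkins et~al.(2024)]{SZSF}
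A.~Slivkins, X.~Zhou, K.~A. Sankararaman, and D.~J. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. arXiv:2211.07484, version of November 2024.

\bibitem[Xu and Zeevi(2020)]{XZ}
Y.~Xu and A.~Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876, 2020.

\bibitem[Yu et~al.(2026)]{YLL}
K.~Yu, J.~Lee, and D.~Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

\end{thebibliography}
\end{document}
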